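# Capacity Limits of Information-Theoretic Blind Separation Algorithms for Sources With Switching Spectra

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ohata and Matsuoka gave a frequency-wise stability condition for blind separation of nonlinear sources and called for algorithms that avoid temporal whitening. This paper determines how much can be gained, in their periodic model, for sources that are Gaussian within a period and take one of $K$ equiprobable spectra. Let $T$ be the period (the filter length), let the spectral values be drawn independently from a bounded symmetric distribution with a density, and let one source be purely Gaussian. As $K\to\infty$, the averaged natural gradient algorithms based on marginal entropy or on a fixed sigmoid lose local stability at $T\sim K/\log K$. Changing only the normalizing part of the update raises the threshold to $4K$. No memoryless nonlinearities with positive mean slope do better under any normalization, even if the spectra are known. For cost functions of $m+1$ consecutive samples the limit is $4(K-1)(m+1)$, and the exact probability of stabilizability is found for every odd $T$. Without a Gaussian source, the first threshold is $2K/\log K$ and the best memoryless one lies between $4K$ and $62K$.**

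***Index Terms*—Blind source separation, convolutive mixture, natural gradient, perceptron capacity, stability analysis.**

## I. Introduction

Blind source separation (BSS) seeks independent signals from observations of an unknown mixture. For convolutive mixtures, a standard method passes each output of the separator through a nonlinearity and cancels its correlations with the other outputs [2]. It is derived for independent identically distributed sources, and for such sources the true score function gives stability whenever they are non-Gaussian [3], [4].

Ohata and Matsuoka [1] analyzed the method for nonlinear sources. They treated the index $I^{(1)}$, built from the marginal entropies of the outputs, and the index $I^{(2)}$, built from fixed model densities. For each they obtained one stability inequality per frequency. They attributed failure to the temporal whitening that these indices impose, and proposed that it be removed. Algorithms without whitening exist [5], [6], as do indices that take account of temporal dependence [7] and deflation methods for nonlinear sources [8].

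The inequalities of [1] are as numerous as the frequencies, but a single nonlinearity has to satisfy all of them. The question of this paper is how many it can satisfy. We answer it for sources that switch among $K$ Gaussian spectra, a usual model of nonstationary signals [9], [10]. Suppose the spectral values are random, as specified in Section V, and one source is Gaussian. The largest period that admits a locally stable separator is then asymptotically as follows.

| Averaged natural gradient algorithm | Threshold for $T$ |
|---|---|
| $I^{(1)}$, or $I^{(2)}$ with a fixed sigmoid | $K/\log K$ |
| The same sigmoid with the normalization of Section IV-B | $4K$ |
| Best memoryless nonlinearities and best normalization | $4K$ |
| Best cost functions of $m+1$ consecutive samples | $4(K-1)(m+1)$ |

The last two rows range over nonlinearities with positive mean gain, a restriction also present in [1, Theorem 4]. Thus, for these sources, abandoning whitening gains a factor $4\log K$, and any further gain within this class requires memory.

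The closest earlier work, apart from [1], concerns independent vector analysis, whose stability [11] and identifiability [12] also depend on the coupling between frequencies. We know of no capacity threshold in that literature. Our proofs reduce the problem to the counting theorem of Wendel [13] and Cover [14], and to a signal-to-noise calculation of the kind used for the Hopfield memory by McEliece *et al.* [15]. Those tools are classical. The contributions here are the reductions, the matching algorithm, and the resulting limits for BSS.

Section II describes the sources and Section III the algorithms. Section IV gives a criterion for stabilizability, and Section V derives the thresholds. Sections VI–VIII contain examples, a discussion, and the conclusion.

## II. Mixing Process and the Source Model

As in [1, Sec. IV], all signals are stationary in the ensemble sense and periodic, so all filters are circulant. We take the period $T=2n-1$ to be odd and put

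$$\omega_l=2\pi l/T\quad(0\le l\le n-1),\qquad \mu_0=1/T,\qquad \mu_l=2/T\quad(l\ge1).$$

A signal with power spectrum $u(l)$ has autocovariance $\sum_l\mu_lu(l)\cos\tau\omega_l$.

There are $N\ge2$ independent sources. Each selects a *regime* $k$ uniformly from $\{1,\dots,K\}$, and is then a zero-mean Gaussian signal with spectrum $\lambda_k(l)>0$. Independent draws may be thought of as the frames of a recording.

Products and functions of vectors in $\mathbb R^K$ are taken entrywise. We write $\langle a\rangle=K^{-1}\sum_ka_k$ and $\|a\|^2=\langle a^2\rangle$. The mean spectrum can be absorbed into the mixing process, so we replace $\lambda(l)$ by

$$1+d(l)=\frac{\lambda(l)}{\langle\lambda(l)\rangle},\qquad \langle d(l)\rangle=0. \tag{1}$$

A source with $d\equiv0$ is *Gaussian*. At most one source is Gaussian.

Let $\mathbf C(l)$ be the invertible $N\times N$ response of the mixing process followed by the separator, and let $y_1,\dots,y_N$ be the outputs. Separation means that every $\mathbf C(l)$ is diagonal, after one relabeling of the sources. In that case $y_i$ has spectrum $u_i(l)=|C_{ii}(l)|^2$. Dropping the channel index, its variances in the $K$ regimes form the vector

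$$v=\bar v(1+\delta),\qquad \bar v=\sum_l\mu_lu(l),\qquad \delta=\sum_l\mu_l\frac{u(l)}{\bar v}\,d(l).$$

## III. A Class of Separation Algorithms

### A. Update Rule

We study the averaged, continuous-time natural gradient update

$$\dot{\mathbf C}(l)=-\boldsymbol\Gamma(l)\mathbf C(l). \tag{2}$$

Let $S[a,b](l)=\sum_{\tau=0}^{T-1}E[a(\tau)b(0)]e^{-\mathrm i\omega_l\tau}$ denote a cross-spectrum. An *algorithm with memory* $m\le n-1$ has the off-diagonal entries

$$\Gamma_{ij}=S[\varphi_i,y_j],\qquad \varphi_i(t)=\frac{\partial}{\partial y_i(t)}\sum_{t'=0}^{T-1}G_i\big(y_i(t'),\dots,y_i(t'+m)\big). \tag{3}$$

Each $G_i$ is twice continuously differentiable, with polynomially bounded second derivatives. It may be adapted to $\mathbf C$, provided that its expected Hessian given the regimes is continuous in $\mathbf C$.

The diagonal entries $\Gamma_{ii}$ are arbitrary continuous functions of $\mathbf C$. We call them the *normalization*. The conventional choice is the *whitening rule*

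$$\Gamma_{ii}=S[\varphi_i,y_i]-1. \tag{4}$$

For $m=0$, this gives the natural gradient of $I^{(2)}$ when $-G_i$ is the logarithm of a model density. It gives that of $I^{(1)}$ when $-G_i$ is the logarithm of the current density of $y_i(t)$. The choice $\Gamma_{ii}=0$ gives an algorithm of the nonholonomic type [5], [6].

### B. Stability Condition

A *separating equilibrium* is a diagonal $\mathbf C$ at which every $\Gamma_{ii}$ vanishes. At such a point define the gain vector $g_i(l)\in\mathbb R^K$ by

$$g_{ik}(l)=\sum_{a,b=0}^mE[\partial_a\partial_bG_i\mid k]\cos(a-b)\omega_l, \tag{5}$$

where $k$ is the regime of source $i$. Put

$$\kappa_i(l)=\langle g_i(l)\rangle,\qquad \nu_i(l)=-\frac{\langle g_i(l)d_i(l)\rangle}{\kappa_i(l)}.$$

Throughout, we consider only equilibria at which all mean gains $\kappa_i(l)$ are positive. For $m=0$, $\kappa_i$ is the mean slope of the nonlinearity. We call an equilibrium *stable* if the linearized equation for the off-diagonal entries of $\mathbf C$ is exponentially stable.

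*Lemma 1:* A separating equilibrium is stable if and only if

$$(1-\nu_i(l))(1-\nu_j(l))<1\qquad\text{for all }l\text{ and all }i\ne j. \tag{6}$$

*Proof:* Given the regimes of all sources, the outputs are jointly Gaussian. By Gaussian integration by parts, $\varphi_i$ then has the same covariances with the outputs as $y_i$ passed through a filter with response (5). For general $\mathbf C$, the expectation in (5) is conditioned on all the regimes. Hence

$$S[\varphi_i,y_j](l)=\sum_aC_{ia}(l)\overline{C_{ja}(l)}\;E\big[g_i(l)(1+d_a(l))\big].$$

Write $\mathbf C=(\mathbf I+\mathbf V)\mathbf C^0$, where $\mathbf C^0$ is the equilibrium. At $\mathbf C^0$, $g_i$ depends only on the regime of source $i$. To first order, therefore,

$$\frac{d}{dt}\begin{bmatrix}V_{ij}\\ \overline{V_{ji}}\end{bmatrix}=-\begin{bmatrix}\kappa_iu_j&\kappa_iu_i(1-\nu_i)\\ \kappa_ju_j(1-\nu_j)&\kappa_ju_i\end{bmatrix}\begin{bmatrix}V_{ij}\\ \overline{V_{ji}}\end{bmatrix}$$

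at each frequency. The matrix is real and has positive trace. Its determinant is positive exactly when (6) holds. ∎

Under the whitening rule, the equilibrium equation is

$$u(l)\langle g(l)(1+d(l))\rangle=\kappa(l)u(l)(1-\nu(l))=1. \tag{7}$$

Then (6) reads $\kappa_i\kappa_ju_iu_j>1$, which for $m=0$ is the condition of [1]. The matrix above is symmetric in this case, so equilibria with a nonpositive mean gain could not have been stable.

We call $\varphi=G'$ a *sigmoid* if it is odd and $\varphi'$ is continuous, positive, and strictly decreasing on $[0,\infty)$. An example is $\tanh$. For any memoryless $\varphi$, the gains are $g=h(v)$, where

$$h(v)=E\varphi'(\sqrt vX)=v^{-1}E[\sqrt vX\varphi(\sqrt vX)]$$

and $X$ is standard normal. For a sigmoid, $h$ is smooth and positive, and

$$h'(v)=\frac{1}{2v}\operatorname{Cov}\big(\varphi'(\sqrt vX),X^2\big)<0.$$

Moreover, $vh(v)$ increases from $0$ to $\infty$.

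## IV. Analysis for Given Sources

### A. A Condition Necessary for Every Algorithm

Call a source *$m$-aligned* if there are $p_0,\dots,p_m\in\mathbb R^K$ such that

$$\langle p(l)d(l)\rangle>0\quad\text{for all }l,\qquad p(l)=\sum_{\tau=0}^mp_\tau\cos\tau\omega_l. \tag{8}$$

By Gordan's alternative, this fails exactly when some nonzero filter makes the autocovariances at lags $0,\dots,m$ equal in all regimes. Any $m+1$ consecutive samples of that filtered source are jointly Gaussian.

*Theorem 1:* Suppose one source is Gaussian. If an algorithm with memory $m$ has a stable separating equilibrium, then every other source is $m$-aligned.

*Proof:* The Gaussian source has $\nu\equiv0$. Thus (6) gives $\nu_i(l)>0$ for every other source and every $l$. By (5), $p=-g_i$ has the form required in (8). ∎

### B. Attainment Without Whitening

Fix a sigmoid $\varphi$ and a number $\gamma>0$. The *modified algorithm* uses $\varphi$ in (3) and replaces (4) by

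$$\Gamma_{ii}=S[\tilde\varphi(y_i),y_i]-1,\qquad \tilde\varphi(y)=y-\frac\gamma\sigma\Big\{\varphi\Big(\frac y\sigma\Big)-\beta\frac y\sigma\Big\}. \tag{9}$$

Here $\sigma^2=Ey_i^2$ and $\beta=E[(y_i/\sigma)\varphi(y_i/\sigma)]$. The rule uses only statistics of the outputs. For large $\gamma$, it makes each output as nearly Gaussian as its own filter allows, as measured by $EG(y/\sigma)$. This measure is familiar from [17], where non-Gaussianity is maximized instead. Normalization by higher-order statistics also appears in [16].

*Theorem 2:* Suppose every non-Gaussian source is $0$-aligned. For all sufficiently large $\gamma$, the modified algorithm has a separating equilibrium that is unique up to the phases of the $C_{ii}(l)$, and it is stable. From any diagonal initial value, the spectra $u_i$ converge to their equilibrium values.

*Proof:* Consider one channel of a diagonal system, and put

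$$\chi(l)=-\langle h(1+\delta)d(l)\rangle,\qquad \bar\chi=-\langle h(1+\delta)\delta\rangle.$$

Since $\beta=\langle h(1+\delta)(1+\delta)\rangle$, integration by parts gives

$$\Gamma_{ii}(l)=u(l)\Big\{1+\frac\gamma{\bar v}(\chi(l)-\bar\chi)\Big\}-1=\frac{2u(l)}{\mu_l}\frac{\partial P}{\partial u(l)}, \tag{10}$$

where $F(v)=EG(\sqrt vX)$, so that $F'=h/2$, and

$$P=\frac{\bar v-\log\bar v}2-\frac12\sum_l\mu_l\log\frac{u(l)}{\bar v}-\gamma\langle F(1+\delta)\rangle.$$

Use the coordinates $\bar v$ and $u/\bar v$, the latter ranging over an open simplex. Then $\delta$ is linear in $u/\bar v$, and $F$ is concave. Hence $P$ has a positive definite Hessian and tends to infinity at the boundary. It has a unique critical point, at which $\bar v=1$. By (10), the normalization is a gradient flow of $P$ in the variables $\log u(l)$, so it converges to that point.

At equilibrium, (10) gives

$$\gamma\chi(l)=\gamma\bar\chi-1+1/u(l). \tag{11}$$

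The vector $\delta$ lies in the convex hull of the $d(l)$. For a $0$-aligned source this compact set does not contain $0$. Since $h$ is strictly decreasing,

$$\bar\chi=\big\langle(h(1)-h(1+\delta))\,\delta\big\rangle$$

has a positive minimum $\chi_*$ over the hull, independent of $\gamma$. If $\gamma\ge1/\chi_*$, then (11) gives $\chi(l)>0$, and so $\nu(l)=\chi(l)/\kappa>0$.

Also $\nu(l)<1$, because $h$ and $1+d(l)$ are positive. A Gaussian source has $\nu\equiv0$. Thus (6) holds for every pair. ∎

### C. Attainment by Choice of the Source Model

The whitening rule also reaches the bound of Theorem 1, provided that the cost functions are designed from the true spectra.

*Theorem 3:* Suppose every non-Gaussian source is $m$-aligned, and that for each of them the vector $\sum_l\mu_ld(l)$ has distinct entries. Then there are fixed functions $G_i$ of $m+1$ samples for which the whitening rule has separating equilibria, and all of these are stable. For $m=0$ the $G_i$ can be taken strictly convex.

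*Proof:* For a Gaussian source take $G=y_0^2/2$. For any other source, we first prescribe the gains at $u\equiv1$.

Let $\theta\in\mathbb R^{m+1}$, and let $Q(\omega)=|\sum_a\theta_ae^{\mathrm ia\omega}|^2$. The function $\cos(\sum_a\theta_ay_a)$ has gains

$$-Q(\omega_l)e^{-\ell_k(Q)/2},\qquad \ell_k(Q)=\sum_l\mu_lQ(\omega_l)(1+d_k(l)).$$

By the Fejér–Riesz theorem, $Q$ can be any nonnegative cosine polynomial of degree at most $m$. We claim that the resulting gains span all $K$-tuples of cosine polynomials of degree at most $m$.

Otherwise, there are linear functionals $b_k$, not all zero, with $\sum_kb_k(Q)e^{-\ell_k(Q)/2}=0$ for all such $Q$. For $Q$ near the constant $1$, the numbers $\ell_k(Q)$ are distinct. Replace $Q$ by $tQ$ and let $t>0$ vary. Distinct exponentials are linearly independent, so every $b_k(Q)$ vanishes. This holds on an open set of $Q$, a contradiction.

Some finite combination $G^1$ of these cosines therefore has gains $-p(l)$ at $u\equiv1$, with $p$ as in (8). Take $G=y_0^2/2+\epsilon G^1$. The single-channel index $EG-\frac12\sum_l\mu_l\log u(l)$ attains a minimum, which solves (7).

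The Hessian of $G^1$ is bounded, so every solution of (7) has $u=1+O(\epsilon)$ and $\kappa=1+O(\epsilon)$. By continuity of the gains,

$$\nu(l)=\epsilon\{\langle p(l)d(l)\rangle+o(1)\}\qquad(\epsilon\to0).$$

For small $\epsilon$ this lies in $(0,1)$, and (6) follows. If $m=0$, we also have $G''>0$. ∎

## V. Analysis for Random Sources

From now on, each non-Gaussian source has

$$\lambda_k(l)=1+\xi_k(l).$$

The $\xi_k(l)$ are independent over regimes, frequencies, and sources. They have a fixed symmetric density supported in $[-\rho,\rho]$, where $\rho<1$, and variance $\varsigma^2$. Probabilities in this section refer to the choice of the spectra. The number $N$ is fixed, and $K\ge2$.

### A. Limit for All Algorithms

Define

$$D=(K-1)(m+1),\qquad \Pi=2^{1-n}\sum_{j=0}^{D-1}\binom{n-1}{j}.$$

Let $H_{\rm b}$ be the binary entropy in bits. Define $c_N>4$ by

$$H_{\rm b}(2/c_N)=1-N^{-1}\log_2(N+1).$$

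Then $c_2<62$, and $c_N$ decreases to $4$ as $N\to\infty$.

Call the sources *stabilizable* if some algorithm with memory $m$ has a stable separating equilibrium. The algorithm may be chosen after the spectra are revealed.

*Theorem 4:* Fix $\epsilon>0$.

a) If one source is Gaussian, the sources are stabilizable with probability exactly $\Pi^{N-1}$. As $D\to\infty$, this tends to $1$ for $T\le(4-\epsilon)D$ and to $0$ for $T\ge(4+\epsilon)D$.

b) If no source is Gaussian, the probability lies between $\Pi^N$ and $(N+1)^n\Pi^N$. As $D\to\infty$, it tends to $1$ for $T\le(4-\epsilon)D$ and to $0$ for $T\ge(c_N+\epsilon)D$.

c) For $m=0$, the modified algorithm is stable with probability at least $\Pi^{N-1}-\epsilon$ in case a), and at least $\Pi^N-\epsilon$ in case b). This holds for a value of $\gamma$ that does not depend on the realized spectra.

d) Suppose $D/T\to0$. With probability tending to $1$, every separating equilibrium of every algorithm with memory $m$ violates (6) at a fraction at least $1/4-\epsilon$ of the frequencies, for each pair of sources. For a pair containing the Gaussian source, the fraction is at least $1/2-\epsilon$.

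*Proof:* For one non-Gaussian source, form the vectors

$$z_l=\big(\xi(l)-\langle\xi(l)\rangle\big)\otimes(1,\cos\omega_l,\dots,\cos m\omega_l).$$

They lie in a space of dimension $D$. The source is $m$-aligned exactly when some linear functional is positive on all of them. At any equilibrium, the signs of $\nu(l)$ are those of some linear functional evaluated at $z_l$.

*Step 1)* Almost surely, any $D$ or fewer of the $z_l$ are linearly independent. To see this, divide the chosen indices into at most $K-1$ groups of size at most $m+1$. Assign to each group a different element of a basis of the zero-sum subspace of $\mathbb R^K$. The numbers $\cos\omega_l$ are distinct, so the resulting tensor products are independent. A suitable minor is therefore a nonzero polynomial in the $\xi_k(l)$, and it vanishes with probability zero.

The counting theorem [13], [14] states that, for $n$ vectors in such general position, linear functionals produce exactly $2^n\Pi$ sign patterns without zeros.

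*Step 2)* Multiplying each $z_l$ by an independent random sign does not change the joint distribution. The all-positive pattern is thus available with probability $\Pi$. The entries of $\sum_l\mu_ld(l)$ are almost surely distinct, since their differences are nonzero rational functions of the $\xi_k(l)$.

Theorems 1 and 3 now give the formula in a) and the lower bound in b). The limits follow because $\Pi$ is the probability that a binomial variable with parameters $(n-1,1/2)$ is less than $D$. For c), apply Theorem 2 and choose $\gamma$ so that each source is aligned with $\chi_*<1/\gamma$ with probability at most $\epsilon/N$.

*Step 3)* Condition (6) fails whenever $\nu_i(l)\le0$ and $\nu_j(l)\le0$. A small perturbation of a functional removes its zero values and preserves its positive ones. Stability therefore requires $N$ available patterns, one for each source, having at most one minus sign among them at each frequency.

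Condition on the $z_l$, and apply the random signs independently to all sources. A given $N$-tuple of patterns meets the requirement with probability $((N+1)/2^N)^n$. There are $(2^n\Pi)^N$ tuples, which proves the upper bound in b). Its limit follows from

$$2^n\Pi\le\sum_{j\le D}\binom nj\le2^{nH_{\rm b}(D/n)}\qquad(D\le n/2).$$

If $D/n\to0$, this bound is $e^{o(n)}$. After the random signs, a given pattern has a binomial $(n,1/2)$ number of minus signs. A given pair of patterns has a binomial $(n,1/4)$ number of common minus signs. Hoeffding's inequality and a union bound prove d). ∎

### B. Limit for the Conventional Algorithms

*Theorem 5:* Consider the natural gradient algorithm for $I^{(1)}$, or for $I^{(2)}$ with one fixed sigmoid in all channels. Separating equilibria exist. Put $r=1$ if one source is Gaussian and $r=2$ otherwise. As $K\to\infty$, the following hold with probability tending to $1$.

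a) If $T\log K/K\to c$ with $0<c<r$, every separating equilibrium is stable.

b) If $\liminf T\log K/K>r$, no separating equilibrium is stable.

*Proof:* The single-channel index $I^{(2)}$ tends to infinity at the boundary of the set of positive spectra. The same holds for the scale-invariant index $I^{(1)}$ on the simplex $\bar v=1$. Their minima are equilibria. For $I^{(1)}$ we always scale so that $\bar v=1$, which does not affect $\nu$.

Theorem 4 covers $T>2c_NK$. Passing to subsequences, we may assume that $n=O(K)$ and that

$$L=\sqrt{n\log K/K}$$

is bounded away from zero. In particular, $\log n\sim\log K$. All order symbols below hold in probability, uniformly over regimes, frequencies, and equilibria.

Consider one non-Gaussian source, and put $Y=\sum_l\mu_l\xi(l)$. The inequalities of Hoeffding and Chebyshev give

$$\begin{gathered}\max_l|\langle\xi(l)\rangle|=O\big(\sqrt{\log K/K}\big),\qquad \max_k|Y_k|=O\big(\sqrt{\log K/n}\big),\\ \|\xi(l)\|^2=\varsigma^2+o(1),\qquad n\|Y\|^2=\varsigma^2+o(1),\\ \sum_l\langle\xi(l)\rangle^2=O(n/K),\qquad \langle Y\rangle=O\big((nK)^{-1/2}\big).\end{gathered} \tag{12}$$

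A $K\times n$ matrix with independent, bounded, centered entries has operator norm $O(\sqrt K+\sqrt n)$ [18, Theorem 4.4.5]. Consequently, for all numbers $a_l$ and all $w\in\mathbb R^K$,

$$\Big\|\sum_la_ld(l)\Big\|^2=O\Big(\sum_la_l^2\Big),\qquad \sum_l\langle w\,d(l)\rangle^2=O(\|w\|^2). \tag{13}$$

The same bounds hold with $\xi(l)-\langle\xi(l)\rangle$ in place of $d(l)$.

The proof has four steps. Step 1 locates the equilibria, Step 2 expands the gains, Step 3 computes $\nu(l)$, and Step 4 finds the worst frequency.

*Step 1)* Let $B=(1+\rho)/(1-\rho)$. All entries of $1+d(l)$ and $1+\delta$ lie in $[1/B,B]$. For both indices we claim that

$$g_k>0,\qquad |g_k-h(\bar v)|/\kappa=O(|\delta_k|). \tag{14}$$

For a sigmoid, summing (7) with weights $\mu_l$ gives $\langle vh(v)\rangle=1$. Hence $\min_kv_k\le v_*\le\max_kv_k$, where $v_*h(v_*)=1$. All $v_k$ lie in a fixed compact subset of $(0,\infty)$, and (14) follows.

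For $I^{(1)}$, let $\phi_v$ be the centered normal density of variance $v$. The output density is $f=K^{-1}\sum_k\phi_{v_k}$, and the nonlinearity is $\psi=-f'/f$. The ratio $\psi(y)/y$ is the posterior mean of $1/v_k$ given $y$, so it lies in $[1/B,B]$. The formula $h(v)=v^{-1}\int y\psi\phi_v\,dy$ then gives $h\in[1/B,B]$ and $h'=O(1)$ on $[1/B,B]$. This proves (14).

Positivity of the gains implies $1-\nu(l)\in[1/B,B]$. By (7), $u(l)/\bar v\le B^2$. Applying (13), then (14) and (13) again, we get

$$\|\delta\|^2=O(1/n),\qquad \sum_l\nu(l)^2=O(1/n). \tag{15}$$

Equation (7) now gives $\kappa u(l)=1+O(|\nu(l)|)$ and $\kappa\bar v=1+O(1/n)$. Define $e_l$ by

$$1+e_l=\frac{u(l)}{\bar v\,(1+\langle\xi(l)\rangle)}.$$

By (12) and (15), $\sum_le_l^2=O(n/K)$. Since

$$\delta-Y=-\langle Y\rangle+\sum_l\mu_le_l\big(\xi(l)-\langle\xi(l)\rangle\big),$$

the bound (13) and the Cauchy–Schwarz inequality yield

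$$\|\delta-Y\|=O\big((nK)^{-1/2}\big)=o(L/n),\qquad \max_k|\delta_k-Y_k|=O(K^{-1/2}). \tag{16}$$

In particular, $\max_k|\delta_k|\to0$ and $n\|\delta\|^2\to\varsigma^2$.

*Step 2)* We show that, for a deterministic $a_K>0$,

$$\frac{h(\bar v)-g_k}{\kappa}=a_K\big\{b_1\delta_k+b_2\delta_k^2+O(|\delta_k|^3)\big\}, \tag{17}$$

where $b_1=1+o(1)$ and $b_2=O(1)$ do not depend on $k$. For a sigmoid, $\bar v\to v_*$, and this is Taylor's formula with $a_K=-v_*h'(v_*)/h(v_*)$.

For $I^{(1)}$, put $R=\log(f/\phi_1)$. Integration by parts in $y$ gives

$$1-h(v)=\int R(y)\phi_v''(y)\,dy.$$

Expand $\phi_{1+\delta_k}$ about variance $1$ and use $\langle\delta\rangle=0$. As $\max_k|\delta_k|\to0$, we obtain, for each $y$,

$$R(y)/\|\delta\|^2\to(y^4-6y^2+3)/8.$$

Once $\max_k|\delta_k|\le1/10$, Jensen's inequality and the same expansion give

$$-y^2\|\delta\|^2\le R(y)\le f(y)/\phi_1(y)-1\le O(1)\,\|\delta\|^2e^{y^2/8}.$$

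For $v\in[1/2,3/2]$, the function $\phi_v''$ and its first three $v$-derivatives are bounded by a constant times $(1+y^8)e^{-y^2/3}$. Dominated convergence therefore shows that

$$\frac{1-h(v)}{\|\delta\|^2}\to\frac32(v-1)\qquad\text{in }C^3[1/2,3/2].$$

Thus $\kappa\to1$, and (17) holds with $a_K=3\varsigma^2/(2n)$.

*Step 3)* Multiply (17) by $d_k(l)$ and average over $k$. The left side becomes $\nu(l)$. The cubic term in braces contributes $O(\max_k|\delta_k|\,\|\delta\|^2)=o(1/n)$.

By (12) and (16), the quadratic term is $O(|\langle Y^2\xi(l)\rangle|)+o(1/n)$. Each row $(\xi_k(l))_l$ is symmetric under a common change of sign. Conditional on the rows up to sign, $\langle Y^2\xi(l)\rangle$ is a sum of $K$ independent random signs with coefficients $O(\log K/(nK))$. Hoeffding's inequality makes its maximum over $l$ equal to $o(1/n)$.

In the linear term, $\langle\delta\rangle=0$ gives

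$$\langle\delta\,d(l)\rangle=\frac{\langle\delta\,\xi(l)\rangle}{1+\langle\xi(l)\rangle}.$$

By (16), we may replace $\delta$ by $Y$ in the numerator at a cost $o(L/n)$. Separating the contribution of frequency $l$ to $Y$, we find

$$\nu(l)=\frac{a_K\varsigma^2}{n}\big\{(1+o(1))(n\mu_l+\zeta_l)+o(L)\big\}, \tag{18}$$

where

$$\zeta_l=\frac n{\varsigma^2}\sum_{l'\ne l}\mu_{l'}\langle\xi(l')\xi(l)\rangle.$$

*Step 4)* Take a pair of sources of which $s\in\{1,2\}$ are non-Gaussian. Let $Z_l$ be the sum of their $s$ variables $\zeta_l$. We claim that

$$\max_l|Z_l|\le(\sqrt{2s}+o(1))L,\qquad \min_{l\ge1}Z_l=-(\sqrt{2s}+o(1))L. \tag{19}$$

Condition on the spectral values at all frequencies other than $l$. Then $Z_l$ is a sum of $sK$ independent centered variables. Removing one frequency changes each $Y_k$ by $O(1/n)$. So, on the event described by (12), the variance of $Z_l$ is $(1+o(1))sn/K$ and its summands are $O(\sqrt{n\log K}/K)$. Bernstein's inequality bounds the conditional probability of $|Z_l|>(1+\epsilon)\sqrt{2s}L$ by $K^{-(1+\epsilon)^2+o(1)}$. A union bound proves the first assertion.

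For the second, let $\mathcal S=\{1,\dots,\lfloor n/\log K\rfloor\}$. For $l\in\mathcal S$, write $Z_l=Z_l'+Z_l''$, where $Z_l''$ collects the terms with $l'\in\mathcal S$. Conditional Hoeffding bounds give

$$\max_{l\in\mathcal S}|Z_l''|=O\big(\sqrt{|\mathcal S|\log K/K}\big)=o(L).$$

Given the frequencies outside $\mathcal S$, the $Z_l'$ are independent and identically distributed. Their variance and summands satisfy the same estimates as before.

We use Kolmogorov's lower bound [19, Lemma 8.1]. For a sum of independent centered variables bounded by $b$, with total variance $\Sigma^2$, the probability of exceeding $t\Sigma$ is at least $\exp(-(1+o(1))t^2/2)$ as $t\to\infty$ and $tb/\Sigma\to0$. Applied to $-Z_l'$, it gives

$$\Pr\{Z_l'<-(1-\epsilon)\sqrt{2s}L\}\ge K^{-(1-\epsilon)^2-o(1)}.$$

Since $|\mathcal S|=K^{1-o(1)}$, this event occurs for some $l\in\mathcal S$ with probability tending to $1$. This proves (19).

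Condition (6) says that $\nu_i+\nu_j-\nu_i\nu_j>0$. By (15), (18), and (19), the left side is a positive multiple of

$$s\,n\mu_l+Z_l+o(L).$$

For $l\ge1$ we have $n\mu_l\to1$, so the minimum over these frequencies is $s-\sqrt{2s}L+o(L)$. At $l=0$, the bound $EZ_0^2=O(n/K)$ gives the value $s/2+o(L)$, which is positive in case a). Finally, $2L^2\sim T\log K/K$. The pair therefore changes from stable to unstable at $T\log K/K=s$, and the smallest $s$ among the pairs is $r$. ∎

## VI. Examples

In each example there are two sources, one of them Gaussian.

*Three regimes.* Let $T=3$, and let

$$d(0)=(1,-1,0)/5,\qquad d(1)=(-2,0,2)/5.$$

The vector $p=(1,0,2)$ satisfies (8). The modified algorithm is therefore stable for large $\gamma$.

Under the whitening rule with $m=0$ and positive gains, (7) gives $t=u(0)/u(1)\le7/4$. Since $\delta$ is a positive multiple of $(t-4,-t,4)$, we have $v_1<v_2<v_3$ at every equilibrium. For a sigmoid, $h$ is decreasing, so $g_1>g_2$ and $\nu(0)<0$. The same holds for $I^{(1)}$, because $\psi(y)/y$ is strictly decreasing in $|y|$. For the cubic nonlinearity used in [1], $h(v)=3v$ is increasing, so $\nu(1)<0$. All these conventional algorithms are unstable.

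*Two regimes.* Let $K=2$, with the two spectra unequal at every frequency. Condition (8) asks for a polynomial of degree at most $m$ in $\cos\omega$ with the signs of $\lambda_1(l)-\lambda_2(l)$. If the two normalized regime variances differ, Theorems 1 and 3 show that the least sufficient memory is exactly the number of sign changes of this sequence. Alternating signs require $m=n-1$, which reaches every distinct lag of the period.

*Random spectra.* Let $K=51$ and $m=0$. At $T=199$, the sources are stabilizable with probability exactly $1/2$. At $T=511$, Hoeffding's inequality bounds the probability by $10^{-20}$.

## VII. Discussion

The two thresholds have a common explanation. Stability requires the vector $-g$ to have a positive inner product with each of the $n$ patterns $d(l)$. Whitening gives all frequencies nearly equal weight in $\delta$, and (17) makes the centered part of $-g$ nearly proportional to the sum of the patterns. This is the Hebb rule, with capacity $n\sim K/(2\log K)$ [15]. The modified normalization places more weight on frequencies with a small margin, as (11) shows. It reaches the perceptron capacity $n\sim2K$ [14]. In particular, the true marginal score, which always suffices for non-Gaussian linear sources, is here worse than a suitably designed model by a logarithmic factor.

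The limit belongs to the algorithms and is not a lack of information in the data. With $m=n-1$ we have $\Pi=1$, even for $K=2$. Methods that treat each frequency separately [9], or that apply the inverse Hessian as in [3], are outside the class (2), (3).

The scope of the results should be kept in mind. Stability is local and refers to the averaged update, and no convergence rate is asserted. A regime lasts for an entire period, so nothing is claimed for filters longer than the time over which a source keeps its spectrum. The random model also has no loudness common to all frequencies. If one regime is below the mean spectrum at every frequency, as in a pause, the source is $0$-aligned for every $T$ and Theorem 2 applies. Finally, when no source is Gaussian we have determined the order of the best threshold but not its constant, which lies between $4$ and $c_N$.

## VIII. Conclusion

For periodic sources with $K$ random Gaussian regimes and one Gaussian interferer, the algorithms analyzed in [1], with the marginal score or a fixed sigmoid, are stable up to a filter length of about $K/\log K$. A blind change of normalization extends this to $4K$. That length is optimal among memoryless natural gradient algorithms with positive mean gains, and $m$ samples of memory multiply the optimum by $m+1$.
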